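\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\sh}{\widehat{s}}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Error Bounds for Nested Spike and Slab Estimation via a Chord Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main result of Yen and Yen (2011), the $l_2$ error bound for maximum a posteriori estimation under the nested spike and slab prior. One comparison of two chords of a concave function controls the individual penalty and the group penalty, in both their exact and their log-sum forms. The proof needs no case analysis over the estimated support and no passage to a limit. It yields a sharper bound, which is valid in finite samples and does not involve the smallest non-zero estimated coefficient. As a complement, we show that the sign consistency claimed in the same paper needs further hypotheses, and we prove a corrected version.
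\end{abstract}

\section{Introduction}
Covariates in a regression often come in groups, of which only a few affect the response. We consider the model
\begin{equation}\label{model}
y=\sum_{k=1}^{m}X_{G_k}\beta_{G_k}+\epsilon=X\beta+\epsilon,
\end{equation}
where $X$ is a fixed $n\times p$ matrix and $G_1,\dots,G_m$ partition $\{1,\dots,p\}$. The group lasso \cite{yuanlin} keeps or drops each group as a whole, and it can improve on the lasso when a few small groups contain all the true covariates \cite{huangzhang}. The group bridge \cite{hmxz} and the sparse group lasso \cite{fht} can also drop covariates inside a selected group. See \cite{hbm} for a review.

Yen and Yen \cite{yy} obtained sparsity at both levels from a nested spike and slab prior. They call the resulting maximum a posteriori estimator gvsnss. Their main theoretical result bounds its $l_2$ error in terms of the total size of the groups that contain true covariates. The result has a deterministic form \cite[Theorem 5.1]{yy} and a form for Gaussian errors \cite[Theorem 5.2]{yy}.

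Most of their proof is spent on the amount by which the penalty can fall between $\beta$ and the estimate. The coordinates are sorted by whether the estimated and the true coefficients vanish. The logarithm in the penalty is linearized at the estimate where the estimate is non-zero, and a different argument is used where it is zero. Both arguments are then repeated for the groups. Finally, the Gaussian bound is transferred from a smoothed estimator to gvsnss by a limit in which the estimates and their supports are asserted to converge.

We replace these steps by one observation: on an interval whose right endpoint is at least $c$, a concave function on $[0,\infty)$ has average slope no larger than on $[0,c]$. With $c$ the smallest non-zero $|\beta_j|$, this applies to coordinates and groups alike, whatever the estimate is, and with or without smoothing. Both theorems of \cite{yy} follow with no added assumption. The whole proof is Appendix \ref{appA}, and it invokes no result from the literature.

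Section \ref{notation} fixes notation. Section \ref{estimator} defines the estimator and credits the ideas we use. Section \ref{analysis} states the results, and Section \ref{discussion} discusses their scope. The theorems are proved in the appendices.

\section{Notation}\label{notation}
We keep the symbols of \cite{yy}. Let $q_k=|G_k|$ and $\overline q=p/m$. Let $x_j$ be the $j$th column of $X$, let $\zeta_j=\|x_j\|_2^2/n$, and let $\kappa_n$ be the smallest eigenvalue of $X^TX/n$.

The true vector $\beta$ has support $S$ of size $s\ge1$, and $c_3=\min_{j\in S}|\beta_j|$. The set $R$ indexes the groups that meet $S$, and $q_R=\sum_{k\in R}q_k\ge s$. Any larger collection of groups may be used instead, since this only weakens the bounds.

An estimate $\bh$ has support $\Sh$ of size $\sh$, and $c_2=\min_{j\in\Sh}|\bh_j|$. We set $c_2^{-1}=0$ if $\Sh$ is empty, and $1/\log(\tau^{-1})=0$ if $\tau=0$.

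\section{Nested spike and slab estimation}\label{estimator}
\subsection{The estimator}
For $t\ge0$ put
\[
g_0(t)=\mathbb I\{t>0\},\qquad
g_\tau(t)=\frac{\log(1+t/\tau)}{\log(1+1/\tau)}\quad(0<\tau<1).
\]
Each of these functions, including $g_0$, is non-decreasing and concave on $[0,\infty)$ and vanishes at $0$. Given $\lambda,\rho_1,\rho_2\ge0$, the objective function is
\begin{equation}\label{objective}
V_\tau(b)=\|y-Xb\|_2^2+\lambda\|b\|_2^2+\rho_1P_1(b)+\rho_2P_2(b),
\end{equation}
where
\[
P_1(b)=\sum_{j=1}^p g_\tau(|b_j|),\qquad
P_2(b)=\sum_{k=1}^m\sqrt{q_k}\,g_\tau(\|b_{G_k}\|_2).
\]
The gvsnss estimator is a minimizer of $V_0$. Its smoothed version $\bh^\tau$ is a minimizer of $V_\tau$. Note that $P_1$ is the special case of $P_2$ in which every group is a singleton.

\subsection{Connection with other approaches}
The ingredients of our proof are known. Comparing the objective at the estimate and at the truth, and bounding $\|X^T\epsilon\|_\infty$ by a union bound, are standard steps \cite{brt} that are also taken in \cite{yy}. The closest earlier argument is that of Huang et al.\ \cite{hmxz} for the group bridge. They discard the inactive groups, bound the increments of $t^\gamma$ linearly using the size of the true coefficients, and apply the Cauchy--Schwarz inequality. Loh and Wainwright \cite[Lemma 4]{lw} use the monotonicity of $g(t)/t$ to bound the increments of a penalty $g$ by its slope at the origin. That slope is infinite for $g_0$, so we use the same monotonicity but stop at $t=c_3$. Our contribution is to show that this one step replaces all the penalty estimates and the limit argument of \cite{yy}.

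The two complements also follow known patterns. Corollary \ref{cor} lets the $l_0$ penalty absorb the noise, as in Zhang and Zhang \cite{zz}. Theorem \ref{thm3} identifies a global minimizer with an oracle estimator, as Kim et al.\ \cite{kco} did for the SCAD penalty.

Yen and Yen later published a related article \cite{yy16}, whose text we have not consulted. All theorem numbers and comparisons here refer to \cite{yy}.

\section{Error analysis}\label{analysis}
\subsection{$l_2$ estimation error}
The bounds in \cite{yy} divide by $\kappa_n+\lambda n^{-1}$. Our only assumption on the design is that this division makes sense.

\medskip
\noindent\textbf{Assumption 1.} The number $D=n\kappa_n+\lambda$ is positive.
\medskip

This holds for every $X$ when $\lambda>0$. It makes the lower semicontinuous function $V_\tau$ coercive, so minimizers exist.

\begin{theorem}\label{thm1}
Let Assumption 1 hold and let $\tau\in[0,1)$. Let $\bh$ be any vector with $V_\tau(\bh)\le V_\tau(\beta)$, for example a minimizer of $V_\tau$. Put $L=c_3^{-1}+1/\log(\tau^{-1})$. Then
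\begin{equation}\label{sharp}
D\|\bh-\beta\|_2\le 2|S\cup\Sh|^{1/2}\|X^T\epsilon\|_\infty+2\lambda\|\beta\|_2
+L\big(\rho_1\sqrt s+\rho_2\sqrt{q_R}\big).
\end{equation}
In particular,
\begin{align}
\|\bh-\beta\|_2\le\frac{q_R^{1/2}}{\kappa_n+\lambda n^{-1}}
\bigg\{&4\bigg[1+\Big(\frac{\sh}{4s}\Big)^{1/2}\bigg]\frac{\|X^T\epsilon\|_\infty}{n}
+2\|\beta\|_\infty\frac{\lambda}{n}\nonumber\\
&+\bigg[\frac{2c_2^{-1}+1}{\log(\tau^{-1})}+c_3^{-1}\bigg]\frac{\rho_1+\rho_2}{n}\bigg\}.\label{original}
\end{align}
\end{theorem}

Inequality (\ref{original}) is Theorem 5.1 of \cite{yy}. The stronger inequality (\ref{sharp}) does not contain the random quantity $c_2$, and it can be an equality. To see this, take $\tau=\lambda=0$, $\epsilon=0$ and $X^TX=nI$. Let every group have size $q$ and contain at most one non-zero coefficient, equal to $c>0$, where $nc^2=\rho_1+\rho_2\sqrt q$. Then $V_0(0)=V_0(\beta)$, and for $\bh=0$ both sides of (\ref{sharp}) equal $nc\sqrt s$.

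\begin{theorem}\label{thm2}
Let Assumption 1 hold, let $n\ge2$ and $0<\alpha<1$, and let the $\epsilon_i$ be i.i.d.\ Normal$(0,\sigma^2)$. Put
\[
\psi_n=2\sigma\sqrt{2n\max_j\zeta_j\,\big[\log(m/\alpha)+\log\overline q\big]},
\]
and take $\lambda=A_1\psi_n$, $\rho_1=A_2\psi_n$, $\rho_2=A_3\psi_n$ with $A_1,A_2,A_3>0$. The event $\mathcal A=\{2\|X^T\epsilon\|_\infty\le\psi_n\}$ has probability at least $1-\alpha$. On $\mathcal A$, for every $\tau\in[0,1/n]$ and every $\bh$ with $V_\tau(\bh)\le V_\tau(\beta)$,
\begin{equation}\label{gaussian}
\|\bh-\beta\|_2\le
\frac{2\sqrt2\,\sigma\Lambda_n\max_j\zeta_j^{1/2}}{\sqrt n\,(\kappa_n+\Omega_n)}
\sqrt{q_R\big[\log(m/\alpha)+\log\overline q\big]},
\end{equation}
where $\Omega_n=A_1\psi_n/n$ and
\[
\Lambda_n=2\bigg[1+\Big(\frac{\sh}{4s}\Big)^{1/2}\bigg]+2A_1\|\beta\|_\infty
+(A_2+A_3)\bigg[\frac{2c_2^{-1}+1}{\log n}+c_3^{-1}\bigg].
\]
\end{theorem}

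Inequality (\ref{gaussian}) is Theorem 5.2 of \cite{yy}, with the same constants. It is stated there as $n\to\infty$. Here it holds at each $n\ge2$, both for gvsnss itself ($\tau=0$) and for the smoothed estimator ($\tau=1/n$). Singleton groups give $q_R=s$ and $m=p$, and hence Corollary 5.1 of \cite{yy}.

For gvsnss, the same proof also removes the random quantity $\sh$.

\begin{corollary}\label{cor}
In Theorem \ref{thm2}, let $\tau=0$ and suppose that $\psi_n\le2A_2D$. Then $\|\bh-\beta\|_2\le 2H/D$ on $\mathcal A$, where
\[
H=\psi_n\big\{\sqrt s+2A_1\|\beta\|_2+c_3^{-1}(A_2\sqrt s+A_3\sqrt{q_R})\big\}.
\]
\end{corollary}

\noindent\emph{Proof of Corollary \ref{cor}.} Put $w=\bh-\beta$ and $f=|\Sh\setminus S|$. The bound on $P_1(\beta)-P_1(\bh)$ in Appendix \ref{appA} discards the terms with $j\notin S$, whose sum is $-f$. Keeping them in (\ref{basic}) gives
\[
D\|w\|_2^2\le H\|w\|_2+\psi_n\sqrt f\,\|w\|_2-\rho_1f
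\le H\|w\|_2+\frac{\psi_n^2}{4\rho_1}\|w\|_2^2 .
\]
The claim follows because $\psi_n^2/(4\rho_1)=\psi_n/(4A_2)\le D/2$.\qed

\medskip
The right side of (\ref{gaussian}) is at least $2\psi_n/D$. So for fixed $A_2$, the extra hypothesis holds for large $n$ whenever that bound tends to zero.

\subsection{Label invariance and sign consistency}
This subsection is a complement and plays no part in the error bounds. Two further properties are claimed in \cite{yy}: asymptotic invariance to the grouping (Theorem 5.3) and sign consistency (Theorem 5.4 and Corollary 5.2). We do not reprove them as stated.

In fact, sign consistency fails under the hypotheses given there, because the only eigenvalue they bound from below among the smallest ones is that of $n^{-1}(X_S^TX_S+\lambda I)$. Let $X$ be the $n\times3$ matrix of ones, with groups $\{1,2\}$ and $\{3\}$, and let $\lambda=\rho_1=\rho_2=\sqrt n$. Both $\beta=(1,0,0)$ and $\beta=(0,1,0)$ satisfy the hypotheses of \cite[Theorem 5.4]{yy}, and they give $y$ the same distribution. For any estimator, the two probabilities of recovering the signs therefore sum to at most one.

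A lower bound on $\kappa_n$ and suitable tuning yield both properties at once. Let $\beta^o$ be the oracle ridge estimator, defined by $\beta^o_S=(X_S^TX_S+\lambda I)^{-1}X_S^Ty$ and $\beta^o_{S^c}=0$.

\begin{theorem}\label{thm3}
Let the $\epsilon_i$ be i.i.d.\ Normal$(0,\sigma^2)$ with $\sigma$ fixed, and let $\zeta_j=1$ for all $j$. Suppose that, as $n\to\infty$, $\kappa_n$ and $c_3$ stay bounded away from zero and
\begin{equation}\label{tuning}
\log n+\lambda^2\|\beta\|_2^2/n=o(\rho_1),\qquad \rho_1+\rho_2\sqrt p=o(n).
\end{equation}
Then for all large $n$, with probability at least $1-1/n$, we have $\sign(\beta^o)=\sign(\beta)$, and $\beta^o$ is the unique minimizer of $V_0$ for every partition of the covariates into groups.
\end{theorem}

For example, (\ref{tuning}) holds if $\rho_1$ has exact order $\sqrt n$, $\lambda$ and $\rho_2$ are $O(\sqrt n)$, $p=o(n)$ and $\|\beta\|_2^2=o(\sqrt n)$. No irrepresentable condition is needed. The proof is in Appendix \ref{appB}.

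\section{Discussion}\label{discussion}
The error bound of \cite{yy} does not depend on the logarithmic form of the penalty. Our proof gives (\ref{sharp}), with $L=g(c_3)/c_3$, for every non-decreasing $g$ such that $g(0)=0$ and $g(t)/t$ is non-increasing. It also applies to the output of any algorithm that reaches an objective value no larger than that of $\beta$.

As in \cite{yy}, the bounds remain valid when $p>n$, but then $\kappa_n=0$ and they do not imply consistency. The proof uses $\kappa_n$ only on the vector $\bh-\beta$. It may therefore be replaced by the smallest eigenvalue of the principal submatrix of $X^TX/n$ indexed by $S\cup\Sh$.

\appendix
\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{appA}
\noindent\emph{Proof of Theorem \ref{thm1}.} Write $g=g_\tau$ and $w=\bh-\beta$.

\medskip
\noindent\textbf{The chord inequality.} First, $g(c_3)/c_3\le L$. This is an equality for $\tau=0$. For $\tau>0$ it follows by taking logarithms in $1+c_3/\tau\le e^{c_3}(1+1/\tau)$. Next,
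\begin{equation}\label{chord}
g(a)-g(b)\le L|a-b|\qquad\text{for all }a\ge c_3,\ b\ge0 .
\end{equation}
Indeed, if $b\ge a$ the left side is at most zero. If $b<a$, concavity and $g(0)=0$ give $g(b)\ge(b/a)g(a)$ and $g(a)/a\le g(c_3)/c_3$. Hence $g(a)-g(b)\le(a-b)g(a)/a\le L(a-b)$.

\medskip
\noindent\textbf{The penalties.} A group outside $R$ contributes at most zero to $P_2(\beta)-P_2(\bh)$, and a group in $R$ has $\|\beta_{G_k}\|_2\ge c_3$. So (\ref{chord}) and the triangle and Cauchy--Schwarz inequalities give
\[
P_2(\beta)-P_2(\bh)\le L\sum_{k\in R}\sqrt{q_k}\,\|w_{G_k}\|_2\le L\sqrt{q_R}\,\|w\|_2 .
\]
For the partition into singletons this reads $P_1(\beta)-P_1(\bh)\le L\sqrt s\,\|w\|_2$.

\medskip
\noindent\textbf{The error.} Expand the squares in $V_\tau(\bh)\le V_\tau(\beta)$. Since $w$ is supported on $S\cup\Sh$, we obtain
\begin{align}
D\|w\|_2^2&\le\|Xw\|_2^2+\lambda\|w\|_2^2\nonumber\\
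&\le2w^TX^T\epsilon-2\lambda w^T\beta+\sum_{i=1}^2\rho_i\big[P_i(\beta)-P_i(\bh)\big]\nonumber\\
&\le\Big\{2|S\cup\Sh|^{1/2}\|X^T\epsilon\|_\infty+2\lambda\|\beta\|_2
+L\big(\rho_1\sqrt s+\rho_2\sqrt{q_R}\big)\Big\}\|w\|_2 .\label{basic}
\end{align}
This proves (\ref{sharp}). Inequality (\ref{original}) follows from $s\le q_R$, $c_2^{-1}\ge0$, $\|\beta\|_2\le\sqrt s\,\|\beta\|_\infty$ and
$|S\cup\Sh|^{1/2}\le\sqrt s+\sqrt{\sh}\le2\sqrt s\,[1+(\sh/(4s))^{1/2}]$.\qed

\bigskip
\noindent\emph{Proof of Theorem \ref{thm2}.} If $Z$ is standard normal with density $\phi$ and $t\ge0$, then
\begin{equation}\label{tail}
\mathbb P(|Z|>t)=2\int_0^\infty\phi(t+u)\,du\le2e^{-t^2/2}\int_0^\infty\phi(u)\,du=e^{-t^2/2}.
\end{equation}
Each $2x_j^T\epsilon$ is centered normal with variance $4n\sigma^2\zeta_j$, and $m\overline q=p$. Taking $t^2=2\log(p/\alpha)$ gives $\mathbb P(2|x_j^T\epsilon|>\psi_n)\le\alpha/p$, so $\mathbb P(\mathcal A)\ge1-\alpha$. On $\mathcal A$, for $\tau\le1/n$, the expression in braces in (\ref{original}) is at most $\Lambda_n\psi_n/n$. Since $\lambda/n=\Omega_n$, this is (\ref{gaussian}).\qed

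\section{Proof of Theorem \ref{thm3}}\label{appB}
\noindent\emph{Proof of Theorem \ref{thm3}.} The hypothesis on $\kappa_n$ gives $p\le n$ and $n=O(D)$.

\medskip
\noindent\textbf{The oracle estimator.} Put $M=X_S^TX_S+\lambda I$, $K=X_SM^{-1}$, and $z_j=x_j^T(y-X\beta^o)$ for $j\notin S$. Then
\[
\beta^o_S-\beta_S=K^T\epsilon-\lambda M^{-1}\beta_S,\qquad
z_j=x_j^T(I-X_SK^T)\epsilon+\lambda x_j^TK\beta_S .
\]
In the positive semidefinite order, $K^TK\preceq M^{-1}\preceq D^{-1}I$ and $0\preceq X_SK^T\preceq I$. Let $\eta=2\sigma\sqrt{\log n}+\lambda\|\beta\|_2/\sqrt D$. Apply (\ref{tail}) with $t=2\sqrt{\log n}$ to the $p$ centered normal variables above. With probability at least $1-1/n$,
\[
|\beta^o_j-\beta_j|\le\eta/\sqrt D\quad(j\in S),\qquad |z_j|\le\eta\sqrt n\quad(j\notin S).
\]
By (\ref{tuning}), $\eta^2=o(\rho_1)$ and $\rho_1=o(D)$. So for large $n$, on this event, $|\beta_j^o-\beta_j|\le c_3/2$ for $j\in S$. It follows that $\sign(\beta^o)=\sign(\beta)$ and, again for large $n$,
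\begin{equation}\label{margins}
z_j^2<D\rho_1\quad(j\notin S),\qquad D(\beta^o_j)^2>\rho_1+\rho_2\sqrt p\quad(j\in S).
\end{equation}
The event does not depend on the grouping.

\medskip
\noindent\textbf{Global optimality.} Fix any partition and any $b\in\mathbb R^p$. At $\beta^o$, the quadratic part of $V_0$ has partial derivative $0$ for $j\in S$ and $-2z_j$ for $j\notin S$. A group on which $b$ vanishes but $\beta^o$ does not has size at most $p$ and contains some $j\in S$ with $b_j=0$. Therefore
\begin{align*}
V_0(b)-V_0(\beta^o)\ge{}&\sum_{j\notin S}\Big[Db_j^2-2z_jb_j+\rho_1\mathbb I\{b_j\ne0\}\Big]\\
&+\sum_{j\in S}\Big[D(b_j-\beta^o_j)^2-(\rho_1+\rho_2\sqrt p)\,\mathbb I\{b_j=0\}\Big].
\end{align*}
The $j$th bracket is zero if $b_j=\beta^o_j$, and by (\ref{margins}) it is positive otherwise. Hence $\beta^o$ is the unique minimizer.\qed

\end{document}
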